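# Testing whether a change point was triggered by the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $n$ Gaussian vectors in $\mathbb R^m$ undergoes one small change, of size $\delta$, in its mean and covariance. We ask whether this single event reveals its cause. Was its time fixed independently of the data, or did it occur because the cumulated observations left an unknown convex set? With $L=\log(n\delta^2)$, we prove that the minimax power at level $\alpha$ is asymptotically $\Phi\big(\sqrt2L/(\pi\sqrt m)-z_\alpha\big)$. Hence the two explanations can be separated consistently if and only if $m=o(L^2)$. An explicit chi-square test attains this power without knowing the set, the parameters or the location of the change. Identifying the responsible constraint is strictly harder: for a half-space, it is possible if and only if $m=o(L)$.

## 1 Introduction

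Classical change point analysis treats the time of a change as an unknown constant (cf. e.g. Csörgő and Horváth [4]). In applications, the observed system may bring about the change itself. Milbradt [11] considers the likelihood ratio procedures of [4] for change points that depend on the data. The motivating example is a coupled electricity market, which switches regime when the net order flow exhausts the transmission capacities. The flow is observed, but the capacities are not.

Before fitting such a model, one would like to know whether the change was triggered by the data at all. Two things make this difficult. Only one change is observed, and the region whose boundary is supposed to have caused it is unknown.

We show that the question can nevertheless be decided when the region is convex, as it is for any system of linear capacity constraints. Let $\delta\to0$ be the size of the change, let $L=\log(n\delta^2)\to\infty$, and suppose that $L/\sqrt m\to c\in[0,\infty]$. We prove that the best power which a level $\alpha$ test can guarantee against all convex regions converges to
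$$
\Phi\Big(\frac{\sqrt2}{\pi}\,c-z_\alpha\Big).\tag{1.1}
$$
In particular, when the dimension is fixed, the condition $n\delta^2\to\infty$ that makes a change detectable also makes its cause testable. In the range $L\ll m\ll L^2$, one can establish that some linear constraint caused the change, although every estimate of its direction is asymptotically orthogonal to the truth in the worst case.

To our knowledge, this testing problem has not been considered. Data-dependent change times appear in sequential detection (Ritov [13], Moustakides [12]), where the aim is a short delay. Tests for endogeneity in regime switching models (Kim, Piger and Startz [10], Chang, Choi and Park [3]) are parametric and draw on repeated switches.

Two geometric results are closer to ours. First, a walk that has just left a convex set lies outside the convex hull of its past. By Kabluchko, Vysotsky and Zaporozhets [9], this also becomes typical at a fixed time once $m$ passes about $\frac12\log n$. The obvious convex hull test therefore breaks down there, even if the change point is known. When $n\delta^2$ is a power of $n$, our test is consistent for all $m=o(\log^2n)$. Second, De, Nadimpalli and Servedio [5] test whether independent Gaussian vectors have been conditioned on an unknown convex set, and find that order $m$ samples are needed. In our problem, the roughly $L$ dyadic time scales before the change play the role of samples, and the threshold is of order $\sqrt m$.

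The main step is to show that a Brownian path, read backwards from its exit point, cannot distinguish a convex set from a half-space at almost all of these scales. For a half-space, the reversed path is described by a theorem of Williams [14]. Local comparisons with half-spaces in a fixed domain are studied by Burdzy [2]. We need a total variation bound that is uniform over the set and polynomial in the dimension (Proposition 4.2). For the lower bound, we use the second moment method with a random direction (cf. [5, 6]) and an $L^2$ argument in the style of Janson [8]. No result of [11] is used in the proofs.

**Structure of this paper:** Section 2 states the hypotheses and defines the test. Sections 3 and 4 determine its level and its power. Section 5 shows that no test does better and treats the estimation of the constraint.

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\varphi$ for the standard normal density on $\mathbb R^m$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. For a unit vector $\nu$, let $\Pi_\nu=I-\nu\nu^T$. Constants $C$ may change from line to line and do not depend on $n$, $m$ or the convex set.

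## 2 Setup

Let $(X_{1,i})_{i\ge1}$ and $(X_{2,i})_{i\ge1}$ be independent iid sequences in $\mathbb R^m$ with laws $\mathcal N_l=\mathcal N(\mu_l,\Sigma_l)$, $l=1,2$. For a possibly random $k$, let $X^{[k]}$ be the sample of length $n$ whose $i$-th entry is $X_{1,i}$ if $i\le k$ and $X_{2,i}$ otherwise. We observe $(X_1,\dots,X_n)=X^{[k^*]}$. Following [11], put
$$
T(x)=(x,xx^T),\qquad \tau_l=\mathbb E[T(X_{l,1})],\qquad \delta=\|\tau_1-\tau_2\|.
$$
The dimension and the parameters may depend on $n$. The next assumption is in force throughout.

**Assumption 1.** For a constant $M$, the eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[1/M,M]$ and $\|\mu_1\|\le M/\sqrt n$. Moreover, $\delta\to0$, $L:=\log(n\delta^2)\to\infty$ and $L/\sqrt m\to c\in[0,\infty]$.

The bound on $\mu_1$ is the diffusion scaling used in [11, Section 5]. We set $\sigma=\sqrt2c/\pi$.

Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$, and let $I_n=\mathbb N\cap[\gamma n,(1-\gamma)n]$. For $K\subset\mathbb R^m$, define
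$$
Y_k=\sum_{i\le k}X_{1,i},\qquad k(K)=\inf\{k\ge1:Y_k\notin K\}.
$$
Let $p_\gamma=2\Phi(\gamma^{-1/2})-2\Phi((1-\gamma)^{-1/2})$, which is the probability that a standard Brownian motion first hits $1$ during $[\gamma,1-\gamma]$. Fix any $p\in(0,p_\gamma)$. Let $\mathcal K_n$ consist of all closed convex sets $K$ with $0$ in their interior and $\mathbb P[k(K)\in I_n]\ge p$. Given that the change lies in $I_n$, we test
$$
H_0:\ k^*=k\text{ for some }k\in I_n\qquad\text{against}\qquad H_1:\ k^*=k(K)\text{ for some }K\in\mathcal K_n.
$$
Thus the null laws are $P_k=\mathrm{Law}(X^{[k]})$, and the alternatives are
$$
Q_K=\mathrm{Law}\big(X^{[k(K)]}\,\big|\,k(K)\in I_n\big).
$$
A random $k^*\in I_n$ independent of both sequences gives a mixture of the $P_k$, so it is also covered by $H_0$.

**Remark 2.1.** Some restriction on the shape of $K$ is necessary. Fix $n$, tile $\mathbb R^m$ by cubes of side $\varepsilon$, and obtain $K$ by deleting each cube independently with probability $1/n$. As $\varepsilon\to0$, the $2n$ points of two independent copies of $(Y_k)_{1\le k\le n}$ lie in distinct cubes with probability tending to one. For any test $\phi$, computing two moments then shows that $\mathbb E[\phi(X^{[k(K)]});k(K)\in I_n\mid K]$ converges in $L^2$ to its value for an independent geometric change point. Against arbitrary sets, the guaranteed power is therefore at most the level.

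To define the test, let $\hat k$ be the first maximizer of $\|C_n(k)\|$, where
$$
C_n(k)=\sum_{i\le k}T(X_i)-\frac kn\sum_{i\le n}T(X_i).
$$
With $n_0=\lfloor\gamma n\rfloor$, put
$$
\hat\Sigma=\frac1{n_0}\sum_{i\le n_0}X_iX_i^T,\qquad 
\hat\delta=\Big\|\frac1{n_0}\sum_{i\le n_0}\big(T(X_i)-T(X_{n+1-i})\big)\Big\|.
$$
Let $\hat L=\log(n\hat\delta^2)$, $\hat a=\hat\delta^{-2}\exp(\hat L^{1/2})$ and $\hat b=n\exp(-\hat L^{1/2})$. We weight the observations before $\hat k$ by the inverse square root of their distance from it:
$$
\hat U=\frac1{\sqrt{\log(\hat b/\hat a)}}\int_{\hat a}^{\hat b}\frac{X_{\lceil\hat k-s\rceil}}{\sqrt s}\,ds,\qquad 
\mathcal U_n=\hat U^T\hat\Sigma^{-1}\hat U,\qquad 
\mathcal T_n=\frac{\mathcal U_n-m}{\sqrt{2m}}.
$$
If any of these quantities is undefined, we set $\hat U=0$ and $\mathcal U_n=0$. The test $\phi_n^*$ rejects $H_0$ when $\mathcal U_n$ exceeds the $(1-\alpha)$-quantile of $\chi^2_m$.

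For the proofs, we write $Y_k=\Sigma_1^{1/2}B_k$. Here $B$ is a Brownian motion with identity covariance and drift $\eta=\Sigma_1^{-1/2}\mu_1$, independent of $(X_{2,i})$. Note that $\|\eta\|\le C/\sqrt n$.

## 3 Asymptotics under the null

**Theorem 3.1 (Level of the test).** *Let $c>0$. Then $\sup_{k\in I_n}|P_k[\phi_n^*=1]-\alpha|\to0$. If also $c<\infty$, then $\mathcal T_n\Rightarrow\mathcal N(0,1)$ under $P_{k_n}$ for every sequence $k_n\in I_n$.*

We first remove the estimated quantities from the statistic, in a way that also applies under the alternative. Put
$$
w=e^{\sqrt L},\qquad a=\frac w{\delta^2},\qquad b=\frac nw,\qquad \ell=\log\frac ba=L-2\sqrt L,\qquad r=\Big\lceil\frac{\sqrt w}{\delta^2}\Big\rceil.
$$
If $c>0$, then $m=O(L^2)$, so all fixed powers of $m$ and $L$ are $w^{o(1)}$. For $t\ge b$, define
$$
U(t)=\ell^{-1/2}\int_a^bs^{-1/2}\,d_s(B_t-B_{t-s}).
$$
Such integrals are defined pathwise by integration by parts, which also gives
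$$
\Big\|\int_x^ys^{-1/2}\,df(s)\Big\|\le2x^{-1/2}\sup_{[x,y]}\|f\|.\tag{3.1}
$$

**Lemma 3.2.** *Let $c>0$, and let $k^*$ and $t^*$ be arbitrary random times. Suppose that $\|U(t^*)\|=O_{\mathbb P}(L)$ on the event $\{k^*\in I_n,\ |t^*-k^*|\le r\}$. Then, on this event,*
$$
\|\Sigma_1^{-1/2}\hat U-U(t^*)\|=O_{\mathbb P}(w^{-1/5}),\qquad \mathcal U_n=\|U(t^*)\|^2+o_{\mathbb P}(1).
$$

*Proof. Location of the change.* Let $S_l(j)=\sum_{i\le j}(T(X_{l,i})-\tau_l)$. The coordinates of the summands are uniformly subexponential, and $\sqrt r\ge L$ for large $n$. By the maximal form of Bernstein's inequality, the partial sums of one coordinate within a block of length $r$ exceed $L\sqrt r$ in modulus with probability at most $2e^{-L^2/C}$. There are at most $e^L$ blocks and $2(m+m^2)$ coordinates. Hence, with probability tending to one,
$$
\|S_l(j)-S_l(j')\|\le\varepsilon_n\delta\max\{r,|j-j'|\}\qquad(0\le j,j'\le n,\ l=1,2),\tag{3.2}
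$$
where $\varepsilon_n=CmLw^{-1/4}\to0$.

Write $C_n(k)=d(k)(\tau_1-\tau_2)+S(k)-\frac knS(n)$, with
$$
d(k)=\frac{(k\wedge k^*)(n-k\vee k^*)}n,\qquad S(k)=S_1(k\wedge k^*)+S_2(k\vee k^*)-S_2(k^*).
$$
We have $d(k^*)\ge\gamma^2n$ and $d(k^*)-d(k)\ge\gamma|k-k^*|$. For $|k-k^*|\ge r$, (3.2) therefore gives
$$
C_n(k^*)\pm C_n(k)=\big(d(k^*)\pm d(k)\big)(\tau_1-\tau_2+e_\pm),\qquad\|e_\pm\|\le C\varepsilon_n\delta.
$$
For large $n$, these two vectors have a positive scalar product, so $\|C_n(k^*)\|>\|C_n(k)\|$. It follows that $|\hat k-k^*|<r$.

*The other estimates.* By Chebyshev's inequality, $|\hat\delta-\delta|$ and $\|\hat\Sigma-\Sigma_1\|$ are $O_{\mathbb P}(m/\sqrt n)$. Moreover, $m/(\delta\sqrt n)=me^{-L/2}=o(1/w)$. With probability tending to one, we thus have
$$
|\hat a/a-1|\le1/w,\qquad|\hat b/b-1|\le1/w,\qquad\|\hat\Sigma-\Sigma_1\|\le1/w.\tag{3.3}
$$

*The weighted sum.* Since $\hat a>r+1$, only observations before $k^*$ enter $\hat U$. If $\bar B$ denotes the linear interpolation of $(B_k)_{k\in\mathbb N_0}$, then
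$$
\sqrt{\log(\hat b/\hat a)}\;\Sigma_1^{-1/2}\hat U=-\int_{\hat a}^{\hat b}s^{-1/2}\,d_s\bar B_{\hat k-s}.
$$
The modulus of continuity $\omega$ of $B$ on $[0,n]$ satisfies $\mathbb E[\omega(x)^2]\le Cmx\log(2n/x)\le CmLx$ for $\delta^{-2}\le x\le n$. By (3.1), replacing $\bar B_{\hat k-s}$ by $B_{t^*-s}$, and then $(\hat a,\hat b)$ by $(a,b)$, changes the integral by at most
$$
C\Big(\frac{\omega(3r)}{\sqrt a}+\frac{\omega(a/w)}{\sqrt a}+\frac{\omega(b/w)}{\sqrt b}\Big)=O_{\mathbb P}\big(\sqrt{mL}\,w^{-1/4}\big).
$$
Both claims now follow from (3.3) and the bound on $\|U(t^*)\|$. ∎

*Proof of Theorem 3.1.* For deterministic $k_n\in I_n$, the vector $U(k_n)$ is normal with identity covariance. Its mean has norm at most $2\sqrt{b/\ell}\,\|\eta\|=O(w^{-1/2})$. By Lemma 3.2, $\mathcal U_n$ differs from a $\chi_m^2$ variable by $o_{\mathbb P}(1)$. This proves the first claim. If $c<\infty$, then $m\to\infty$, and the central limit theorem gives the second. ∎

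## 4 Asymptotics under the alternative

The limiting power of the test does not depend on the shape of the convex set.

**Theorem 4.1 (Power of the test).** *Let $c>0$. Then*
$$
\sup_{K\in\mathcal K_n}\big|Q_K[\phi^*_n=1]-\Phi(\sigma-z_\alpha)\big|\to0.
$$
*If also $c<\infty$, then $\mathcal T_n\Rightarrow\mathcal N(\sigma,1)$ under $Q_{K_n}$ for every sequence $K_n\in\mathcal K_n$.*

The proof is given at the end of this section. It rests on the following proposition, in which time is normalized to the unit interval. The bound involves neither the number of facets nor the angles between them.

**Proposition 4.2 (Time reversal at the exit from a convex set).** *Fix $C_0>0$ and $t_0\in(0,1)$. Let $B$ be a Brownian motion in $\mathbb R^m$ started at $0$, with identity covariance and drift $\eta$, $\|\eta\|\le C_0$. Let $K\ne\mathbb R^m$ be a convex polyhedron containing the centered ball of radius $1/C_0$. Denote by $\zeta$ the exit time from $K$ and by $\nu$ the almost surely unique outer unit normal at $B_\zeta$. Let $R$ be a three-dimensional Bessel process started at $0$, and let $W$ be a standard Brownian motion in $\mathbb R^m$, with $B,R,W$ independent.*

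*Then, for $0<\varepsilon\le t_0$, the laws of*
$$
\big(\zeta,B_\zeta,(B_\zeta-B_{\zeta-s})_{s\le\varepsilon}\big)\quad\text{and}\quad\big(\zeta,B_\zeta,(R_s\nu+\Pi_\nu W_s)_{s\le\varepsilon}\big),
$$
*both restricted to $\{t_0\le\zeta\le1\}$, differ in total variation by at most $C(m^3\varepsilon)^{1/24}$. The constant depends only on $C_0$ and $t_0$.*

*Proof. Removing the drift.* By Girsanov's theorem, the drift multiplies both measures by $\exp(\eta^TB_\zeta-\|\eta\|^2\zeta/2)$. On $\{\zeta\le1\}$, this factor has second moment at most $e^{C_0^2}$. By the Cauchy–Schwarz inequality, it suffices to prove the bound $C(m^3\varepsilon)^{1/12}$ for $\eta=0$. Put
$$
\varepsilon'=\varepsilon/t_0,\qquad\xi=(m^3\varepsilon')^{1/2},\qquad\theta=\xi/m^2,
$$
so that $m^2\theta=m\varepsilon'/\theta=\xi$. We may assume $\xi\le1/2$, and we prove the bound $C\xi^{1/6}$.

*The law of the reversed path.* Write $K=\bigcap_i\{x:\nu_i^Tx\le\kappa_i\}$ with distinct unit vectors $\nu_i$ and $\kappa_i\ge1/C_0$. The function
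$$
g(x)=\max\{0,\max_i\nu_i^Tx/\kappa_i\}
$$
is convex and positively homogeneous, with $g(x)\le C_0\|x\|$ and $K=\{g\le1\}$. The cones $\mathcal C_i=\{x:g(x)=\nu_i^Tx/\kappa_i>0\}$ are disjoint up to null sets. On $\mathcal C_i$, set $\nu(x)=\nu_i$ and $\kappa(x)=\kappa_i$.

Let $\zeta_i$ be the first time $\nu_i^TB$ hits $\kappa_i$, and put
$$
G_i=\frac{B_{\zeta_i}}{\sqrt{\zeta_i}},\qquad V_i(s)=\frac{B_{\zeta_i}-B_{(1-s)\zeta_i}}{\sqrt{\zeta_i}},\quad 0\le s\le1.
$$
Since $\kappa_i/\sqrt{\zeta_i}$ is half-normal, $G_i$ has density $2\varphi(x)\mathbf 1\{\nu_i^Tx>0\}$.

We use Williams' time reversal [14] in its bridge form (cf. [1]): if a standard Brownian motion $\beta$ is conditioned to first hit $y>0$ at time $t$, then $(y-\beta_{t-s})_{s\le t}$ is a three-dimensional Bessel bridge from $0$ to $y$. Given $G_i=x$, the process $\nu_i^TV_i$ is therefore such a bridge from $0$ to $\nu_i^Tx$, and $\Pi_{\nu_i}V_i$ is an independent Brownian bridge from $0$ to $\Pi_{\nu_i}x$. For $x\in\mathcal C_i$, denote this conditional law of $V_i$ by $\mathbf P_x$.

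Up to a null set, $\zeta=\zeta_i$ holds exactly when $G_i\in\mathcal C_i$ and $g(G_i-V_i(s))\le g(G_i)$ for all $s$. On this event, set $(G,V)=(G_i,V_i)$, and note that $\zeta=g(G)^{-2}$. Define
$$
A[s,t]=\{v:g(x-v_u)\le g(x)\text{ for all }u\in[s,t]\},\qquad
\Xi(dx)=2\varphi(x)\mathbf 1\{1\le g(x)\le t_0^{-1/2}\}\,dx.
$$
Summing over $i$ shows that the law of $(G,V)$ on $\{t_0\le\zeta\le1\}$ is
$$
\Xi(dx)\,\mathbf 1_{A[0,1]}(v)\,\mathbf P_x(dv).\tag{4.1}
$$
The mass of $\Xi$ is at most $2$, however many facets there are. This is a path space version of the classical bound of harmonic measure in a convex set by twice the normalized solid angle.

*Bridges over short times.* Let $\mathbf R_x$ be the law of $R\nu+\Pi_\nu W$ with $\nu=\nu(x)$. Consider the map $(y,z)\mapsto\|y\|\nu+z$ on $\mathbb R^3\times\nu^\perp$. It sends Brownian motion to $\mathbf R_x$, and it sends a Brownian bridge $\beta$, from $0$ to a suitable point of norm $\|x\|$, to $\mathbf P_x$.

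For $s\le t/2$, the restriction to $[0,s]$ of a bridge in $\mathbb R^{m+2}$ from $0$ to $y$ of duration $t$ differs from Brownian motion in total variation by at most
$$
\Big(\frac st\Big(m+2+\frac{\|y\|^2}t\Big)\Big)^{1/2}.\tag{4.2}
$$
Indeed, the two processes have the same conditional law given their value at time $s$. Pinsker's inequality for $\mathcal N(sy/t,s(1-s/t)I)$ and $\mathcal N(0,sI)$ then gives (4.2).

*Flatness near the exit point.* We claim that
$$
\int\mathbf P_x\big[A[0,\theta]^c\big]\,\Xi(dx)\le C\xi^{1/6}.\tag{4.3}
$$
By (4.2), we may replace $\mathbf P_x$ by $\mathbf R_x$ at a cost of $C\sqrt{m\theta}\le C\sqrt\xi$. The function
$$
D_x(y)=\kappa(x)\big(g(x-y)-g(x)\big)+\nu(x)^Ty
$$
is convex and nonnegative. Moreover, $g(x-y)>g(x)$ holds if and only if $D_x(y)>\nu(x)^Ty$.

Let $e_s(x)=\mathbb E[g(x-W_s)]-g(x)$, which is nonnegative for every $x$ by Jensen's inequality. The homogeneity of $g$ gives
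$$
\int e_s\varphi\,dx=(\sqrt{1+s}-1)\int g\varphi\,dx\le Cs\sqrt m.
$$
We have $\mathbb E[D_x(W_s)]=\kappa(x)e_s(x)$, and $\kappa(x)=\nu(x)^Tx/g(x)\le\|x\|$ for $\Xi$-almost every $x$. By the Cauchy–Schwarz inequality,
$$
\int\mathbb E[D_x(W_s)]^{1/2}\,\Xi(dx)\le C\sqrt{ms}.\tag{4.4}
$$

Fix $s,\lambda>0$. If $A[s,2s]$ fails under $\mathbf R_x$, then either $\inf_{u\ge s}R_u\le\lambda\sqrt s$ or $\sup_{[s,2s]}D_x(v_u)>\lambda\sqrt s$. The first event has probability $\mathbb E[1\wedge(\lambda\sqrt s/R_s)]\le\lambda$, because $\mathbb E[1/R_1]=\sqrt{2/\pi}$.

For the second event, note that on $[s,2s]$ the law $\mathbf R_x$ has density
$$
\frac2s(\nu^TW_s)(\nu^TW_{2s})\,\mathbf 1\{\nu^TW>0\text{ on }[s,2s]\}
$$
with respect to the law of $W$. This density has second moment at most $16$. Also, $D_x(W)$ is a nonnegative submartingale. The inequalities of Cauchy–Schwarz and Doob yield
$$
\mathbf R_x\big[A[s,2s]^c\big]\le\lambda+4\Big(\frac{\mathbb E[D_x(W_{2s})]}{\lambda\sqrt s}\Big)^{1/2}.
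$$
Take $\lambda=(m^2s)^{1/6}$ and integrate against $\Xi$. By (4.4), the result is at most $C(m^2s)^{1/6}$. Summing over $s=2^{-j}\theta$, $j\ge1$, proves (4.3).

*Decoupling from the distant past.* By (4.3), we may replace $A[0,1]$ in (4.1) by $A[\theta,1]$. This event is determined by $(\beta_u)_{u\ge\theta}$. Given that part of $\beta$, the initial part is a bridge of duration $\theta$ ending at $\beta_\theta$, and $\mathbb E\|\beta_\theta\|^2/\theta\le m+2+\|x\|^2$. By (4.2), the resulting measure for $(x,v|_{[0,\varepsilon']})$ is within $C\sqrt{m\varepsilon'/\theta}=C\sqrt\xi$ of the one induced by
$$
\Xi(dx)\,\mathbf P_x\big[A[\theta,1]\big]\,\mathbf R_x(dv).
$$
Using (4.3) again, we replace $\Xi(dx)\mathbf P_x[A[\theta,1]]$ by $\Xi(dx)\mathbf P_x[A[0,1]]$, which is the restricted law of $G$.

Finally, $(\zeta,B_\zeta)$ is a function of $G$, we have $B_\zeta-B_{\zeta-s}=\sqrt\zeta\,V(s/\zeta)$, and $\mathbf R_x$ is invariant under Brownian scaling. The claim follows. ∎

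We return to the time scale of Section 2 and compare the discrete and continuous exit times.

**Lemma 4.3.** *Let $K$ be a convex polyhedron with $0$ in its interior, and let $\zeta$ be the exit time of $B$ from $\Sigma_1^{-1/2}K$. Then $\zeta\le k(K)$. For every sequence $x_n\to\infty$, we have $\mathbb P[\zeta<\infty,\ k(K)>\zeta+x_n]\to0$ uniformly in $K$.*

*Proof.* The first claim is clear. For the second, we may assume $x_n=o(n)$. Given the path up to $\zeta$, the process $s\mapsto\nu^T(B_{\zeta+s}-B_\zeta)$ is a one-dimensional Brownian motion with drift $O(n^{-1/2})$. If $k(K)>\zeta+x_n$, it is nonpositive on $(\mathbb N-\zeta)\cap[0,x_n]$. Its maximum over $[0,x_n]$ is then bounded by its largest oscillation over a unit interval, which is $O_{\mathbb P}(\sqrt{\log x_n})$. However, the maximum divided by $\sqrt{x_n}$ has a half-normal limit. ∎

*Proof of Theorem 4.1.* Take any sequence $K=K_n\in\mathcal K_n$. Each $K$ is the intersection of a decreasing sequence of polyhedra $K^j$. For fixed $n$ and every outcome, $k(K^j)\wedge(n+1)=k(K)\wedge(n+1)$ for large $j$. Hence $Q_{K^j}\to Q_K$ in total variation. We may thus assume that $K$ is a polyhedron and that $E=\{k(K)\in I_n\}$ has probability at least $p/2$.

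Let $\zeta$ be as in Lemma 4.3. Given $E$, we have $0\le k^*-\zeta\le r$, and hence $\zeta\in[\gamma n/2,n]$, with probability tending to one. In particular, $\mathbb P[\zeta\ge\gamma n/2]\ge p/4$ for large $n$.

If a facet hyperplane of $\Sigma_1^{-1/2}K$ has distance $\kappa$ from the origin, then $\mathbb P[\zeta\ge\gamma n/2]\le C(\kappa/\sqrt n)^{1/2}$. This follows from the reflection principle, Girsanov's theorem and the Cauchy–Schwarz inequality. So $\Sigma_1^{-1/2}K$ contains a centered ball of radius $\sqrt n/C$. Proposition 4.2 applies to $n^{-1/2}B_{n\,\cdot}$ with $t_0=\gamma/2$ and $\varepsilon=1/w$, and $m^3\varepsilon\to0$.

Since $k(K)=\inf\{k\in\mathbb N:k\ge\zeta,\ Y_k\notin K\}$, the conditional probability of $E$ given the path up to $\zeta$ is a function of $(\zeta,B_\zeta)$. The approximation therefore survives conditioning on $E$. Up to an error $o(1)$ in total variation, we may take
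$$
B_\zeta-B_{\zeta-s}=R_s\nu+\Pi_\nu W_s\qquad(s\le b),
$$
with $R$, $W$ and $\nu$ independent.

The process $R_s-\int_0^sR_u^{-1}du$ is a standard Brownian motion. Consequently,
$$
U(\zeta)=Z+\sqrt\ell\,A_n\,\nu,\qquad A_n=\frac1\ell\int_{\log a}^{\log b}\frac{du}{e^{-u/2}R_{e^u}},\tag{4.5}
$$
where $Z$ is standard normal in $\mathbb R^m$ given $\nu$. The denominator in $A_n$ is the norm of a stationary three-dimensional Ornstein–Uhlenbeck process. By the ergodic theorem, $A_n\to\mathbb E[1/R_1]=\sqrt{2/\pi}$ in probability.

Since $\nu^TZ=O_{\mathbb P}(1)$, Lemma 3.2 with $t^*=\zeta$ gives
$$
\mathcal U_n=\|Z\|^2+\frac2\pi L\,(1+o_{\mathbb P}(1)).
$$
Both $\|Z\|^2$ and the critical value equal $m+O_{\mathbb P}(\sqrt m)$, so the power tends to one if $c=\infty$. If $c<\infty$, then $m\to\infty$ and $2L/(\pi\sqrt{2m})\to\sigma$. The central limit theorem completes the proof. ∎

## 5 Optimality

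**Theorem 5.1 (Bound on the power of all tests).** *Let $\phi_n$ be tests, possibly depending on the true parameters, such that $\limsup_n\sup_{k\in I_n}\int\phi_n\,dP_k\le\alpha$. Then*
$$
\limsup_{n\to\infty}\ \inf_{K\in\mathcal K_n,\ K\text{ a half-space}}\int\phi_n\,dQ_K\le\Phi(\sigma-z_\alpha).
$$

**Corollary 5.2 (Minimax power).** *The supremum of $\inf_{K\in\mathcal K_n}\int\phi\,dQ_K$ over all tests $\phi$ of level $\alpha$ converges to (1.1).*

*Proof.* The upper bound is Theorem 5.1. For $c>0$, the lower bound follows from Theorems 3.1 and 4.1 at levels increasing to $\alpha$. For $c=0$, use the constant test $\phi=\alpha$. ∎

Theorem 5.1 is trivial for $c=\infty$, so we prepare its proof assuming $m\to\infty$. Choose an $(m-1)$-dimensional subspace orthogonal to $\eta$, and let $du$ be the uniform distribution on its unit sphere. For $u$ on this sphere, put
$$
K_u=\{y:u^T\Sigma_1^{-1/2}y\le\sqrt n\},\qquad\zeta_u=\inf\{t:u^TB_t=\sqrt n\}.
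$$
The process $u^TB$ has no drift. By Lemma 4.3, $\mathbb P[k(K_u)\in I_n]\to p_\gamma$, so $K_u\in\mathcal K_n$ for large $n$.

A small change can be moved to a coarse grid without being noticed. Let
$$
h=\Big\lceil\frac1{\delta^2L}\Big\rceil,\qquad N=\frac nh,\qquad J_u=\Big\lceil\frac{\zeta_u}h\Big\rceil.
$$
Then $h\delta^2\to0$, and $L\le\log N\le L+\log L$ for large $n$. Let $Q_u'$ be the law of $X^{[hJ_u]}$ given $hJ_u\in I_n$.

**Lemma 5.3.** *The total variation distance between $Q_{K_u}$ and $Q_u'$ tends to zero uniformly in $u$.*

*Proof.* Choose integers $x_n\ge h$ with $x_n\to\infty$ and $x_n\delta^2\to0$, and put $k_0=\lceil\zeta_u\rceil$. Let $\tilde k$ be either $hJ_u$ or $k(K_u)\wedge(k_0+x_n)$. By Lemma 4.3, the latter equals $k(K_u)$ with probability tending to one. In both cases, $\tilde k\in[k_0,k_0+x_n]$ is a stopping time of the filtration $(\mathcal F_i)$ generated by $B$ and $(X_{2,i})$.

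Condition on $\mathcal F_{k_0}$. The entries of $X^{[k_0]}$ after $k_0$ are iid with law $\mathcal N_2$. Given the earlier entries, the $i$-th entry of $X^{[\tilde k]}$, $i>k_0$, follows a mixture of $\mathcal N_1$ and $\mathcal N_2$, and it follows $\mathcal N_2$ if $i>k_0+x_n$. By convexity and the chain rule, the relative entropy of $X^{[\tilde k]}$ with respect to $X^{[k_0]}$ is at most
$$
x_n\,\mathrm{KL}(\mathcal N_1\|\mathcal N_2)\le Cx_n\big(\|\mu_1-\mu_2\|^2+\|\Sigma_1-\Sigma_2\|^2\big)\le Cx_n\delta^2\to0.
$$
The event $\{k_0\in I_n\}$ belongs to $\mathcal F_{k_0}$, and its probability tends to $p_\gamma$. It differs from $\{\tilde k\in I_n\}$ by an event of probability $o(1)$, because $\zeta_u/n$ has a fixed continuous law and $x_n=o(n)$. By Pinsker's inequality, both $Q_{K_u}$ and $Q'_u$ are within $o(1)$ of the law of $X^{[k_0]}$ given $k_0\in I_n$. ∎

Let $p_j=\mathbb P[J_u=j]$. For two directions with $u^Tv=\rho$, let $p_j(\rho)=\mathbb P[J_u=J_v=j]$, so that $p_j(0)=p_j^2$.

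**Lemma 5.4.** *Put $\psi=\arccos(-\rho)$ and $q=\pi/\psi$. There is a continuous positive function $F$ on $[-\frac12,\frac12]\times[\gamma,1]$ such that*
$$
p_j(\rho)=N^{-1-q/2}\big(F(\rho,j/N)+o(1)\big)
$$
*uniformly in $|\rho|\le\frac12$ and $\gamma N\le j\le N$. In particular, $p_j\ge1/(CN)$.*

*Proof.* Measure time in units of $h$ and space in units of $\sqrt h$. The distances to the two barriers become the distances of a planar Brownian motion to the lines bounding a wedge of angle $\psi\in[\pi/3,2\pi/3]$. It starts on the bisector, at distance $y_0=\sqrt N/\sin(\psi/2)$ from the vertex.

The motion killed on leaving the wedge has a classical density (cf. Iyengar [7]). With respect to planar Lebesgue measure, at time $t$ and at the point with polar coordinates $(y,\vartheta)$, it equals
$$
\frac2{\psi t}\,e^{-(y^2+y_0^2)/(2t)}\sum_{i\ge1}\mathcal I_{iq}\Big(\frac{yy_0}t\Big)\sin(iq\vartheta)\sin\frac{i\pi}2,\tag{5.1}
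$$
where $\mathcal I_\lambda$ is the modified Bessel function of the first kind.

Let $f_\rho(y,\vartheta)$ be the probability of hitting both lines within one unit of time from this point. By the Markov property, $p_j(\rho)$ is the integral of $f_\rho$ against (5.1) with $t=j-1$. The function $f_\rho$ is positive and continuous in all its arguments. One of the lines is at distance at least $y/2$, so $f_\rho\le e^{-y^2/8}$.

For $\lambda\ge0$ and $z>0$, we have $1\le\Gamma(\lambda+1)(z/2)^{-\lambda}\mathcal I_\lambda(z)\le e^z$. Since $q\in[3/2,3]$, the sum in (5.1) equals
$$
\frac{(z/2)^q\sin(q\vartheta)}{\Gamma(q+1)}+O(z^{q+1}e^{Cz}),\qquad z=\frac{yy_0}t\le\frac{Cy}{\sqrt N}.
$$
Integration gives the claim with
$$
F(\rho,s)=\frac{2\exp\big(-1/(2s\sin^2(\psi/2))\big)}{\psi s\,\Gamma(q+1)\,(2s\sin(\psi/2))^q}\int_0^\psi\!\!\int_0^\infty y^{q+1}\sin(q\vartheta)f_\rho(y,\vartheta)\,dy\,d\vartheta.
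$$
This function is positive, and it is continuous by dominated convergence. ∎

*Proof of Theorem 5.1.* Let $c<\infty$. Let $(\bar p_j)$ be the distribution proportional to $(p_j)$ on $\{j:hj\in I_n\}$. We define two laws for the triple $(J,B,(X_{2,i}))$. Under $\bar P$, the index $J$ has distribution $(\bar p_j)$ and is independent of the other two components. Under $\bar Q$, we draw $u$ uniformly, set $J=J_u$, and condition on $hJ\in I_n$.

The sample $X^{[hJ]}$ has law $\sum_j\bar p_jP_{hj}$ under $\bar P$ and law $\int Q'_u\,du$ under $\bar Q$. By Lemma 5.3, it suffices to bound $\mathbb E_{\bar Q}[\phi_n]$. The likelihood ratio is
$$
\Lambda=\frac{d\bar Q}{d\bar P}=\frac1{p_J}\int\mathbf 1\{J_u=J\}\,du.
$$

*The second moment.* Let $\rho=u^Tv$ for independent uniform directions $u,v$. Then
$$
\mathbb E_{\bar P}[\Lambda^2]=\sum_j\bar p_j\,\mathbb E\Big[\frac{p_j(\rho)}{p_j(0)}\Big].
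$$
We have $\sqrt m\rho\Rightarrow Z$, where $Z$ is now a scalar standard normal variable, and $\mathbb E[e^{t\rho}]\le e^{t^2/(2(m-1))}$ for all real $t$.

The ratio in the expectation is always at most $1/p_j\le CN$. So the event $\{|\rho|>1/2\}$ contributes at most $CNe^{-(m-1)/8}$. This tends to zero because $\log N\sim L=O(\sqrt m)$.

For $|\rho|\le1/2$, Lemma 5.4 gives
$$
\frac{p_j(\rho)}{p_j(0)}=\Big(\frac{F(\rho,j/N)}{F(0,j/N)}+o(1)\Big)\exp\Big(\frac{2\arcsin\rho}{\pi+2\arcsin\rho}\log N\Big).
$$
The first factor is bounded and tends to one in probability, uniformly in $j$. The second converges in law to $e^{2cZ/\pi}$. It is bounded by $e^{|\rho|\log N}$, which is bounded in $L^2$. Therefore
$$
\mathbb E_{\bar P}[\Lambda^2]\to e^{2c^2/\pi^2}=e^{\sigma^2}.\tag{5.2}
$$
If $c=0$, then $\Lambda\to1$ in $L^2$, and the theorem follows.

*The limit of the likelihood ratio.* Let $c>0$. By Theorems 3.1 and 4.1 and Lemma 5.3, $\mathcal T_n\Rightarrow Z$ under $\bar P$ and $\mathcal T_n\Rightarrow Z+\sigma$ under $\bar Q$. Put $\lambda(z)=e^{\sigma z-\sigma^2/2}$ and $\lambda_A=\lambda\wedge A$. By (5.2),
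$$
\mathbb E_{\bar P}\big[(\Lambda-\lambda_A(\mathcal T_n))^2\big]\to e^{\sigma^2}-2\mathbb E[\lambda_A(Z+\sigma)]+\mathbb E[\lambda_A(Z)^2]=\mathbb E\big[(\lambda(Z)-\lambda_A(Z))^2\big].
$$
The right-hand side vanishes as $A\to\infty$. Hence $\mathbb E_{\bar P}[(\Lambda-t)_+]\to\mathbb E[(\lambda(Z)-t)_+]$ for every $t>0$. Taking $t=\lambda(z_\alpha)$ and using $\phi_n\Lambda\le t\phi_n+(\Lambda-t)_+$, we obtain
$$
\limsup_n\mathbb E_{\bar Q}[\phi_n]\le t\alpha+\mathbb E[(\lambda(Z)-t)_+]=\Phi(\sigma-z_\alpha).\qquad∎
$$

After rejecting $H_0$, one may ask which constraint was reached. For a half-space $K=\{y:u^T\Sigma_1^{-1/2}y\le\kappa\}$ with $\|u\|=1$, call $u$ its direction. Estimators of $u$ are understood to be unit vectors.

**Theorem 5.5 (Estimation of the constraint).** *Let $K$ range over the half-spaces in $\mathcal K_n$.*

*i) If $m/L\to0$, then $\hat u=\hat\Sigma^{-1/2}\hat U/\|\hat\Sigma^{-1/2}\hat U\|$ satisfies $\hat u^Tu\to1$ in $Q_K$-probability, uniformly in $K$.*

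*ii) If $\liminf m/L>0$, then there is $t\in(0,1)$ such that $\inf_KQ_K[|\tilde u^Tu|\ge t]\to0$ for every estimator $\tilde u$. If $m/L\to\infty$, this holds for every $t\in(0,1)$.*

*Proof.* In case i), we have $c=\infty$, and (4.5) holds with $\nu=u$ and $\|Z\|=O_{\mathbb P}(\sqrt m)=o_{\mathbb P}(\sqrt\ell)$. Lemma 3.2 and (3.3) give the claim.

For ii), note that $\int\mathbf 1\{|e^Tu|\ge t\}\,du\le(1-t^2)^{(m-2)/2}$ for every unit vector $e$. With $\bar P$ as in the previous proof, Lemma 5.4 yields
$$
\int Q_u'\big[|\tilde u^Tu|\ge t\big]\,du=\mathbb E_{\bar P}\Big[\frac1{p_J}\int\mathbf 1\{J_u=J,\ |\tilde u^Tu|\ge t\}\,du\Big]\le CN(1-t^2)^{(m-2)/2}.
$$
Since $\log N\sim L$, this tends to zero for $t$ close to one, and for every $t\in(0,1)$ if $m/L\to\infty$. Lemma 5.3 completes the proof. ∎

**Conclusion:** A change caused by the exit from a convex region leaves a trace in the observations before it. At distance $s$ from the change, for $s$ roughly between $\delta^{-2}$ and $n$, the standardized data show an average drift of $\sqrt{2/(\pi s)}$ along the outer normal. The total energy of this drift is about $2L/\pi$. It must dominate $\sqrt m$ for the trigger to be detected consistently, and $m$ for its direction to be recovered. Our results are asymptotic in the slowly growing quantity $L$, and the proofs use independent Gaussian innovations. Finite-sample calibration and extensions to other exponential families remain open.
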